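# Near-Optimal Use of Zonotopic Prior Knowledge in Learning Safe Control with Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows how to exploit a given zonotopic prior for a linear system almost as well as any learner could. The prior, the disturbance bounds and the data define a polytope of $N$ generator coefficients, from which we select one point by a reweighted projection. For all even quasiconvex losses at once, the total prediction loss is at most three times the minimax loss for the same regressors under bounds enlarged by $O(\log N)$. This order cannot be improved.

We then consider runs that start at arbitrary states of a symmetric convex safe set and stop on leaving it. We assume that the input matrix is known and that some gain makes the set $\lambda$-contractive. Our controller has at most three times as many violations as the best policy can guarantee under bounds enlarged by $O(\log N/(1-\lambda))$. No enlargement is needed for a polytopic safe set, a full-dimensional disturbance zonotope and a strictly feasible prior. In that case, for fixed margins, the count is within a polylogarithmic factor of the sum of the optimum and the number of facets.

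## I. Introduction

The set of plants that agree with measured data can be used for control in two ways. Robust methods seek one gain that is safe for the whole set [1], [2]. Online methods act on one member of the set and revise it after a failure [3], [4].

Modares, Kiumarsi and Modares [1] bring prior knowledge into the robust approach. Building on [5], they link the generators of the prior to those of the disturbances by equality constraints, and show in an example that this reduces conservatism. This raises the question of how much a given prior can help, and whether a tractable method obtains the full benefit. Certification for all consistent plants has an intrinsic limitation here. Like worst-case identification [6], it can require exponentially many samples (Section V).

The online guarantees in [3], [4] bound the number of failures through the size of the parameter set. They do not compare it with the best number possible for the prior at hand. Exact optimality is known for a scalar plant under a peak criterion [7]. For a single estimate, every consistent model is optimal within a factor of two [8], but this does not control the accumulation of errors. Optimal online learners can be defined by recursion over a game tree [9], which is not an efficient procedure in general.

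The closest earlier guarantee is that of Foster, Rakhlin and Sridharan [10]. They bound regret by the Rademacher complexity of the realized regressors, extending diagonal adaptive gradient methods [11]. Their benchmark does not use a known disturbance set and does not count violations. Logarithmic near-optimality over related convex sets is known for batch estimation [12], and bounds on movement through nested convex sets have been used in optimization [13].

This paper gives one update rule, acting on the coefficients constrained in [1], that is nearly optimal for each prior separately. Theorem 1 treats prediction. Theorems 2 and 3 treat safety violations under arbitrary restarts, for a known input matrix and a symmetric safe set that some gain makes contractive. Theorems 1 and 2 compare with the optimum under logarithmically enlarged bounds. Theorem 3 compares with the optimum of the same problem, for polytopes and under interior-point conditions, with an additive term for the facets. The competitors may be direct or indirect, randomized, and computationally unlimited. Corollary 1 handles an unknown input matrix by large calibration inputs.

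The main new step is Lemma 3. Multiplicative reweighting [14] keeps the squared movement of *every individual coefficient* logarithmic. The learner's own corrections can therefore be recombined with random signs into plants on which every other learner makes comparable errors.

**Notations and Definitions.** The Euclidean norm is $|\cdot|$, and $\oplus$ is the Minkowski sum. The norm with unit ball $\mathcal S$ is $\|\cdot\|_{\mathcal S}$. Random signs are independent and uniform on $\{-1,1\}$. The letter $C$ denotes universal constants that may change between occurrences.

**Definition 1 (Constrained zonotope and its relaxation).** For vectors or matrices $c,g_1,\dots,g_s$, let
$$\mathcal Z^\kappa=\Big\{c+\sum_{i=1}^s\zeta_ig_i:\ \|\zeta\|_\infty\le\kappa,\ E\zeta=f\Big\}.$$
Then $\mathcal Z=\mathcal Z^1$ is a constrained (matrix) zonotope [5], [15], and $\mathcal Z^\kappa$ is its $\kappa$-relaxation. It is a *zonotope* if there is no equality constraint, and *centered* if $f=0$. For centered sets, relaxation is dilation about $c$.

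**Lemma 1** [16]. For random signs $\sigma_k$, a vector $a$ and $\beta>0$,
$$\Pr\Big(\Big|\sum_k\sigma_ka_k\Big|>\beta|a|\Big)\le2e^{-\beta^2/2}.$$

**Lemma 2** [17]. For every matrix $Q$ there is a constant $c_Q$ with the following property. If $\{v:Qv\le r\}$ is nonempty, its distance from any $v_0$ is at most $c_Q|(Qv_0-r)_+|$.

## II. Problem Formulation

Consider the system
$$x(t+1)=A^*x(t)+B^*u(t)+w(t),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m. \tag{1}$$
A *sample* consists of a regressor $z=(x,u)$ and its successor $y=\theta^*z+w$, where $\theta^*=[A^*\ B^*]$.

**Assumption 1.** The plant $\theta^*=\theta(\zeta^*)$ belongs to
$$\mathcal M=\Big\{\theta(\zeta)=\theta_c+\sum_{i=1}^s\zeta_iG_i:\ \|\zeta\|_\infty\le1,\ E\zeta=f\Big\},\qquad s\ge1.$$

**Assumption 2.** Every disturbance belongs to
$$\mathcal W=\{w(\xi)=c_w+G_w\xi:\ \xi\in[-1,1]^{s_w},\ E_w\xi=f_w\}.$$

Assumption 1 also covers data recorded in advance. Each recorded sample adds $s_w$ coefficients $\xi$ with zero matrix generators, together with the equalities $E_w\xi=f_w$ and $y=\theta(\zeta)z+w(\xi)$. This is the conformity constraint of [1]. No rank condition is imposed.

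**Definition 2 (Minimax loss).** Fix regressors $z_1,\dots,z_T$ and measurable losses $\ell_k:\mathbb R^n\to[0,\infty)$. With $y_k=\theta z_k+w_k$, put
$$J(\mathcal M,\mathcal W)=\inf\ \sup_{\theta\in\mathcal M,\ w_k\in\mathcal W}\ \mathbb E\sum_{k=1}^T\ell_k(y_k-\hat y_k).$$
The infimum is over randomized predictors that know all regressors and losses in advance and form $\hat y_k$ from $y_1,\dots,y_{k-1}$. The regressors are held fixed in the supremum.

Two more assumptions are used for control.

**Assumption 3.** The safe set $\mathcal S=-\mathcal S$ is compact and convex, with nonempty interior. A number $\lambda\in(0,1)$ and a bounded polytope $\mathcal K$ of gains are known such that
$$(A^*+B^*K^*)\mathcal S\oplus\mathcal W\subseteq\lambda\mathcal S$$
for some unknown $K^*\in\mathcal K$. We write $\epsilon=1-\lambda$.

**Assumption 4.** The input matrix $B^*=B$ is known. The last $m$ columns of each $G_i$ are zero and are dropped, so that $A(\zeta)=A_c+\sum_i\zeta_iG_i$.

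Invariance concerns every initial state in $\mathcal S$, so the environment is allowed to choose these states.

**Definition 3 (Minimax number of violations).** A *scenario* consists of one plant in $\mathcal M$ and a finite list of runs. Each run has an initial state in $\mathcal S$ and a finite sequence of disturbances in $\mathcal W$. A successor outside $\mathcal S$ is a *violation*; it is observed and ends the run. A *policy* is any causal, possibly randomized, choice of inputs in $\mathbb R^m$, with memory across runs. Put
$$V(\mathcal M,\mathcal W)=\inf_{\text{policies}}\ \sup_{\text{scenarios}}\ \mathbb E[\text{number of violations}].$$

If one gain makes $\mathcal S$ robustly invariant for all plants in $\mathcal M$, as sought in [1], then $V=0$. In general, $V$ measures how much unsafe experience the prior leaves unavoidable.

**Problem 1.** Find a learning rule, based on convex optimization, whose loss and number of violations are comparable to $J$ and $V$ for each given pair $(\mathcal M,\mathcal W)$.

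## III. Model Selection Using Data and Prior Knowledge

Suppose that samples $(z_k,y_k)$, $k=1,\dots,T$, are processed in order. Collect the coefficients of the prior and of their disturbances in
$$\eta=(\zeta,\xi_1,\dots,\xi_T)\in\mathbb R^N,\qquad N=s+Ts_w,$$
and define the affine maps $Y_r(\eta)=\theta(\zeta)z_r+w(\xi_r)$.

Let $\mathcal F$ be a closed convex set with
$$\zeta^*\in\mathcal F\subseteq\{\zeta:\|\zeta\|_\infty\le1,\ E\zeta=f\}.$$
For prediction we take the set on the right. The coefficients that explain the first $k$ samples form
$$\mathcal Q_k=\{\eta\in[-1,1]^N:\ \zeta\in\mathcal F,\ E_w\xi_r=f_w\ (r\le T),\ Y_r(\eta)=y_r\ (r\le k)\}.$$

Choose $\zeta^0\in\mathcal F$ and $\bar\xi\in[-1,1]^{s_w}$ with $E_w\bar\xi=f_w$. Start from $\eta^0=(\zeta^0,\bar\xi,\dots,\bar\xi)$ and weights $\omega_i^0=i^{-2}$. At step $k$, predict $\hat y_k=Y_k(\eta^{k-1})$, observe the error $e_k=y_k-\hat y_k$, and set
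$$\eta^k=\arg\min_{\eta\in\mathcal Q_k}\sum_i\omega_i^{k-1}(\eta_i-\eta_i^{k-1})^2, \tag{2}$$
$$d^k=\eta^k-\eta^{k-1},\qquad \omega_i^k=\omega_i^{k-1}\big(1+(d_i^k)^2/5\big). \tag{3}$$

A coefficient that has moved thus becomes more expensive to move again. The blocks $\xi_r$ with $r>k$ remain at $\bar\xi$, so $T$ need not be known. For polyhedral $\mathcal F$, (2) is a convex quadratic program.

**Lemma 3.** Under Assumptions 1 and 2, every coordinate $i$ satisfies
$$\sum_{k=1}^T(d_i^k)^2\le14\ln(3i).$$

*Proof:* Let $\eta^*$ consist of $\zeta^*$ and coefficients of the actual disturbances. It belongs to every $\mathcal Q_k$. Define
$$\Psi_k=\sum_i\omega_i^k\big[1+(\eta_i^k-\eta_i^*)^2\big].$$
Each bracket is at most $5$, so (3) gives
$$\Psi_k\le\sum_i\omega_i^{k-1}\big[1+(\eta_i^k-\eta_i^*)^2+(d_i^k)^2\big].$$
Since (2) is a projection onto a convex set containing $\eta^*$,
$$\sum_i\omega_i^{k-1}\big[(\eta_i^k-\eta_i^*)^2+(d_i^k)^2\big]\le\sum_i\omega_i^{k-1}(\eta_i^{k-1}-\eta_i^*)^2.$$
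Hence $\Psi_k\le\Psi_{k-1}$, and $\omega_i^T\le\Psi_0\le5\pi^2/6<9$. This means
$$\sum_k\ln\big(1+(d_i^k)^2/5\big)\le\ln(9i^2).$$
By concavity, $\ln(1+a/5)\ge a/7$ for $0\le a\le4$. The claim follows. ∎

The next lemma turns the corrections $d^k$ into a family of plants and disturbances.

**Lemma 4.** Let $\alpha\ge1$, let $\sigma_k$ be random signs, and put $\eta^\sigma=\eta^0+\alpha\sum_k\sigma_kd^k$. Then
$$Y_r(\eta^\sigma)=a_r(\sigma_1,\dots,\sigma_{r-1})+\alpha\sigma_re_r \tag{4}$$
for some functions $a_r$. With probability at least $5/6$, the plant and all disturbances defined by $\eta^\sigma$ belong to $\mathcal M^\kappa$ and $\mathcal W^\kappa$, where $\kappa=6\alpha\ln(12N)$.

*Proof:* Since $Y_r$ is affine,
$$Y_r(\eta^\sigma)=Y_r(\eta^0)+\alpha\sum_k\sigma_k\big[Y_r(\eta^k)-Y_r(\eta^{k-1})\big].$$
We have $Y_r(\eta^k)=y_r$ for $k\ge r$ and $Y_r(\eta^{r-1})=\hat y_r$. The bracket is therefore zero for $k>r$ and equals $e_r$ for $k=r$. This proves (4).

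Every $\eta^k$ satisfies $E\zeta=f$ and $E_w\xi_r=f_w$, so $\eta^\sigma$ does too. By Lemmas 1 and 3, for each $i$,
$$\Pr\Big(\Big|\sum_k\sigma_kd_i^k\Big|>\sqrt{28}\,\ln(12N)\Big)\le\frac1{6N}.$$
Outside these $N$ events, $\|\eta^\sigma\|_\infty\le1+\alpha\sqrt{28}\ln(12N)\le\kappa$. ∎

**Theorem 1.** Under Assumptions 1 and 2, for every sample sequence and all even quasiconvex losses, the rule (2)–(3) satisfies
$$\sum_{k=1}^T\ell_k(e_k)\le3J(\mathcal M^\kappa,\mathcal W^\kappa),\qquad\kappa=6\ln(12N). \tag{5}$$
Here $J$ is evaluated at the realized regressors. If both sets are centered and the losses are seminorms, then
$$\sum_{k=1}^T\ell_k(e_k)\le18\ln(12N)\,J(\mathcal M,\mathcal W). \tag{6}$$

*Proof:* Give an arbitrary predictor the outputs $Y_r(\eta^\sigma)$. Here and below, a competitor is extended arbitrarily to inadmissible histories. Condition on its randomness and on $\sigma_1,\dots,\sigma_{r-1}$. By (4) with $\alpha=1$, its error at step $r$ is $a+\sigma_re_r$ for a fixed vector $a$.

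The vector $e_r$ is the midpoint of $a+e_r$ and $-(a-e_r)$. Evenness and quasiconvexity give
$$\ell_r(e_r)\le\max\{\ell_r(a+e_r),\ell_r(a-e_r)\}.$$
Thus, with probability at least $1/2-1/6=1/3$, the predictor loses at least $\ell_r(e_r)$ and $\eta^\sigma$ is admissible for the relaxed sets. Summing over $r$ shows that, for some admissible $\sigma$, its expected loss is at least $\frac13\sum_r\ell_r(e_r)$. This proves (5).

For centered sets, dilate outputs and predictions by $\kappa$ about $\theta_cz_k+c_w$. This is a bijection between the original and relaxed prediction problems, and it multiplies seminorm losses by $\kappa$. Hence (6) follows. ∎

**Remark 1.** The rule uses neither the losses nor future regressors. The same predictions satisfy (5) for squared error, for error in every norm, and for the number of errors above every threshold.

## IV. Safe Control Design

Under Assumptions 1–4, let $\mathcal F$ consist of the $\zeta\in[-1,1]^s$ with $E\zeta=f$ for which some $K\in\mathcal K$ satisfies
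$$(A(\zeta)+BK)\mathcal S\oplus\mathcal W\subseteq\lambda\mathcal S. \tag{7}$$
The pairs $(\zeta,K)$ in question form a compact convex set. Hence $\mathcal F$ is compact and convex, and it contains $\zeta^*$.

**Controller.** Apply $u=Kx$, where $K$ satisfies (7) for the current $\zeta$. After a violation, process the violating sample by (2)–(3) and choose a new gain. Discard all other samples.

If $\mathcal S=\{x:Hx\le\mathbf 1\}$, linear programming duality [18] makes (7) equivalent to the existence of $P$ with
$$P\ge0,\qquad PH=H(A(\zeta)+BK),\qquad P\mathbf 1\le\lambda\mathbf 1-\bar g,$$
where $\bar g_j=\max_{w\in\mathcal W}H_jw$. Each update is then one convex quadratic program in $(\eta,K,P)$. For a constrained zonotope $\mathcal S$, the linear inclusion test used in [1] may replace (7), provided that the true plant passes that test.

Define the width of the prior by
$$R=\max\Big\{\Big\|\sum_i\zeta_iG_ix\Big\|_{\mathcal S}:\ \|\zeta\|_\infty\le1,\ x\in\mathcal S\Big\}.$$
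The controller does not use $R$. Write $(x_k,u_k,y_k)$ for the $k$th violating sample and $\delta^k$ for the $\zeta$-block of $d^k$, and put $\Delta_k=\sum_i\delta_i^kG_i$.

**Theorem 2.** Under Assumptions 1–4, let $M$ be the number of violations of the controller in any scenario with the true plant, and let $N=s+Ms_w$. Then
$$M\le14s\ln(3s)\,R^2/\epsilon^2 \tag{8}$$
and
$$M\le3V(\mathcal M^\kappa,\mathcal W^\kappa),\qquad\kappa=\frac{6\ln(12N)}{\epsilon}. \tag{9}$$

*Proof:* After update $k$, we have $y_k=A(\zeta^k)x_k+Bu_k+w'$ for some $w'\in\mathcal W$. By (7), $A(\zeta^{k-1})x_k+Bu_k+w'\in\lambda\mathcal S$. Since $y_k\notin\mathcal S$,
$$\|\Delta_kx_k\|_{\mathcal S}>\epsilon. \tag{10}$$
Thus $\epsilon\le R|\delta^k|$. Squaring, summing over $k$ and applying Lemma 3 to $i\le s$ proves (8).

Condition (7) also gives $\hat y_k\in\lambda\mathcal S$, so $\|e_k\|_{\mathcal S}>\epsilon$. Apply Lemma 4 with $T=M$ and $\alpha=1/\epsilon$. Present an arbitrary policy with $M$ one-step runs, started at $x_1,\dots,x_M$, using the plant and disturbances of $\eta^\sigma$. If it applies $u_k'$ in run $k$, the successor is
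$$a_k(\sigma_1,\dots,\sigma_{k-1})+B(u_k'-u_k)+\sigma_ke_k/\epsilon.$$
By induction, $u_k'$ depends only on earlier signs and the policy's randomness. The two possible successors are more than $2$ apart in $\|\cdot\|_{\mathcal S}$, so at least one is unsafe.

For each $k$, the scenario is therefore admissible and run $k$ fails with probability at least $1/3$. Some admissible scenario gives the policy at least $M/3$ expected violations. ∎

**Remark 2.** By (8), $\ln N$ is logarithmic in $s$, $s_w$ and $R/\epsilon$. The right side of (9) is finite if all plants in $\mathcal M^\kappa$ satisfy Assumption 3 for $\mathcal W^\kappa$, with some common contraction factor and gain set. This allows arbitrarily wide matched uncertainty when the disturbances are small. For large disturbances the relaxed problem can be infeasible, and (9) then gives no information. The next theorem covers large disturbances.

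Let $\mathcal S=\{x:|h_j^\top x|\le1,\ j\le q\}$. Number the constraints so that the first $p\le q$ describe the intersection of $\mathcal S$ with the span of the columns of all $G_i$. For example, $p=1$ for matched uncertainty with one input. Put
$$L=\ln(2+s+s_w+q+R/\epsilon).$$

**Theorem 3.** Let Assumptions 1–4 hold with this polytope. Suppose that

- $\mathcal W$ is a zonotope containing $c_w+b\mathcal S$ for some $b>0$;
- some $\bar\zeta$ satisfies $E\bar\zeta=f$ and $\|\bar\zeta\|_\infty\le1-\gamma$, with $\gamma>0$.

For a centered prior one can take $\gamma=1$. The number $M$ of violations of the same controller satisfies
$$M\le\frac{C\,L^5}{\epsilon^2\min\{b,\gamma\epsilon\}^2}\,\big(V(\mathcal M,\mathcal W)+p\big). \tag{11}$$

*Proof:* We combine many corrections at the same facet into one. Its effect will be large enough to force a violation at one state, and small enough to be hidden by the disturbance at the preceding states.

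Assume $M\ge1$, and put $\Lambda=14\ln(3N)$. By (8), $\ln M\le CL$ and $\Lambda\le CL$. For $v\in\mathbb R^M$ and $j\le p$, define
$$\Delta(v)=\sum_kv_k\Delta_k,\qquad\phi_j(x)=(h_j^\top\Delta_kx)_{k=1}^M,\qquad\phi_{jr}=\phi_j(x_r).$$
Thus $h_j^\top\Delta(v)x=\phi_j(x)^\top v$.

By Lemma 3 and the triangle inequality, $\sum_k(a^\top d^k)^2\le\|a\|_1^2\Lambda$ for every $a$. We use this twice. First, $\sum_i|h_j^\top G_ix_r|\le R$. Second, for $k>r$ the vector $\Delta_kx_r$ equals $-G_w$ times the $\xi_r$-block of $d^k$, and $\|G_w^\top h_j\|_1\le1$ because $\mathcal W\subseteq\mathcal S$. Hence
$$|\phi_{jr}|^2\le R^2\Lambda,\qquad\sum_{k>r}(\phi_{jr})_k^2\le\Lambda. \tag{12}$$

*Step 1: A determinant bound.* By (10), choose $j_r\le p$ with $|(\phi_{j_rr})_r|>\epsilon$. Let $F$ have rows $\phi_{j_rr}^\top$ and columns $\psi_k$, and put $Q_k=\Lambda I+\sum_{l>k}\psi_l\psi_l^\top$. By (12), $(Q_k)_{kk}\le2\Lambda$. The Cauchy–Schwarz inequality gives
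$$\frac{\det Q_{k-1}}{\det Q_k}=1+\psi_k^\top Q_k^{-1}\psi_k\ge1+\frac{F_{kk}^2}{(Q_k)_{kk}}\ge1+\frac{\epsilon^2}{2\Lambda}.$$
Multiply over $k$ and use $\ln(1+a)\ge2a/3$ on $[0,1/2]$ to obtain
$$\ln\det(I+F^\top F/\Lambda)\ge\frac{M\epsilon^2}{3\Lambda}. \tag{13}$$

*Step 2: Equalizing the directions.* We use a penalized form of optimal design [19]. For $\mu>0$, let
$$\Phi(\mu)=\max_{c\ge0}\Big[\ln\det\Big(I+\sum_{j,r}c_{jr}\phi_{jr}\phi_{jr}^\top\Big)-\mu\sum_{j,r}c_{jr}\Big].$$
The maximum exists because the first term grows only logarithmically. Let $D(\mu)=\mu\sum_{j,r}c_{jr}$ at a maximizer. Then:

- Using that maximizer at $2\mu$ gives $\Phi(\mu)-\Phi(2\mu)\le D(\mu)$.
- Taking $c_{j_rr}=1/\Lambda$ and all other weights zero gives $\Phi(\epsilon^2/6)\ge M\epsilon^2/(6\Lambda)$, by (13).
- Since $\ln\det(I+X)\le\operatorname{tr}X$ for $X\succeq0$, (12) gives $\Phi(\mu)=0$ for $\mu\ge R^2\Lambda$.

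At most $CL$ doublings lead from $\epsilon^2/6$ to $R^2\Lambda$. Hence there is $\mu\ge\epsilon^2/6$ with
$$D:=D(\mu)\ge\frac{M\epsilon^2}{CL^2}. \tag{14}$$
Fix this $\mu$ and its maximizer, and put $\Sigma=(I+\sum c_{jr}\phi_{jr}\phi_{jr}^\top)^{-1}\preceq I$. The optimality conditions are
$$\phi_{jr}^\top\Sigma\phi_{jr}\le\mu,\quad\text{with equality if }c_{jr}>0. \tag{15}$$
In particular, $D=\operatorname{tr}(I-\Sigma)\le M$.

*Step 3: Random runs.* Set
$$\beta^2=2\ln\big(20(s+3qM^2)\big),\qquad\nu=\frac{54\beta^4\Lambda}{\min\{b,\gamma\epsilon\}^2},\qquad D_j=\mu\sum_rc_{jr}.$$
Then $\beta^2\le CL$ and $\nu\ge100$. Assign $\lfloor D_j/\nu\rfloor$ runs to each $j\le p$, and number all runs $t=1,\dots,T'$. Thus $D/\nu-p\le T'\le M$.

For a run $t$ assigned to $j$, draw random signs $\sigma_t,g_{t1},\dots,g_{tM}$, and define
$$\tilde x_t=\sum_rg_{tr}\sqrt{\mu c_{jr}/D_j}\;x_r,\qquad v_t=\mu^{-1}\Sigma\phi_j(\tilde x_t).$$
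The squared coefficients in $\tilde x_t$ sum to one. Moreover,
$$\sum_t\mathbb E\,v_tv_t^\top\preceq\frac1{\mu\nu}\sum_{j,r}c_{jr}\Sigma\phi_{jr}\phi_{jr}^\top\Sigma\preceq\frac{\Sigma}{\mu\nu}. \tag{16}$$

The effect of $v_t$ in its own run is
$$\varrho_t=h_j^\top\Delta(v_t)\tilde x_t=\Big|\sum_rg_{tr}\chi_r\Big|^2,\qquad\chi_r=\sqrt{c_{jr}/D_j}\;\Sigma^{1/2}\phi_{jr}.$$
The matrix $U=\sum_r\chi_r\chi_r^\top$ has trace one by (15), and $U\preceq I/D_j\preceq I/\nu$. Therefore $\mathbb E\varrho_t=1$ and $\operatorname{Var}\varrho_t\le2\operatorname{tr}U^2\le2/\nu$. Chebyshev's inequality gives
$$\Pr(\varrho_t\ge1/2)\ge0.92. \tag{17}$$

Put $v_{>t}=\sum_{t'>t}\sigma_{t'}v_{t'}$ for $0\le t\le T'$. Consider one-step runs with plant coefficients, initial states and disturbances
$$\zeta=\bar\zeta+3\beta\sum_k(v_{>0})_k\delta^k,\qquad x_t'=\tilde x_t/\beta,\qquad w_t=c_w-3\Delta(v_{>t})\tilde x_t. \tag{18}$$

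*Step 4: Admissibility.* The products $\sigma_tg_{tr}$ are independent signs. By (16), for fixed $a$ the variable $a^\top v_{>t}$ is a sum of random signs with variance at most $a^\top\Sigma a/(\mu\nu)$. By Lemma 1, each of the following inequalities fails with probability at most $2e^{-\beta^2/2}$:

1. $|h_l^\top\tilde x_t|\le\beta$, for $l\le q$.
2. $|\sum_k(v_{>0})_k\delta_i^k|\le\beta\sqrt{\Lambda/(\mu\nu)}$, for $i\le s$.
3. $|\phi_{lr}^\top v_{>t}|\le\beta/\sqrt\nu$, for $l\le p$ and $r\le M$.
4. $|\phi_l(\tilde x_t)^\top v_{>t}|\le\beta\max_r|\phi_{lr}^\top v_{>t}|$, for $l\le p$.

Item 1 uses $x_r\in\mathcal S$. Item 2 uses Lemma 3 and $\Sigma\preceq I$. Item 3 uses (15). For item 4, condition on $v_{>t}$, which is independent of the signs in $\tilde x_t$.

There are at most $s+3qM^2$ inequalities, so all hold with probability at least $0.9$. In that event, item 1 gives $x_t'\in\mathcal S$. Item 2 and $\mu\ge\epsilon^2/6$ give $\|\zeta-\bar\zeta\|_\infty\le\gamma$. Since $E\delta^k=0$, the plant belongs to $\mathcal M$. Finally, $w_t-c_w$ lies in the column span of the generators, so items 3 and 4 give
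$$\|w_t-c_w\|_{\mathcal S}\le3\beta^2/\sqrt\nu\le b.$$
Thus (18) is a scenario for the original sets.

*Step 5: Every policy fails often.* With input $u_t'$, the successor in run $t$ is
$$A(\bar\zeta)x_t'+Bu_t'+c_w+3\sum_{t'\le t}\sigma_{t'}\Delta(v_{t'})\tilde x_t.$$
Condition on all $g_{tr}$, on $\sigma_1,\dots,\sigma_{t-1}$, and on the policy's randomness. These determine all earlier observations and hence $u_t'$. If $\varrho_t\ge1/2$, the two choices of $\sigma_t$ give successors at distance at least $3$, so one is unsafe.

By (17) and Step 4, the scenario is admissible and run $t$ fails with probability at least $0.46-0.1>1/3$. Consequently $V(\mathcal M,\mathcal W)\ge T'/3$, and $D\le\nu(3V(\mathcal M,\mathcal W)+p)$. Combining this with (14) and $\nu\le CL^3/\min\{b,\gamma\epsilon\}^2$ proves (11). ∎

**Remark 3.** Suppose that every plant in $\mathcal M$ satisfies Assumption 3, and let $M_{\max}$ be the worst-case count of our controller. Then $V\le M_{\max}$. For fixed $b,\gamma,\lambda$, Theorem 3 therefore shows that $M_{\max}+p$ and $V+p$ agree within a factor $O(L^5)$. Since our controller acts on a selected model, this also limits how much any direct method can gain over a model-based one in this criterion.

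**Corollary 1.** Drop Assumption 4, and allow the first $m$ inputs to be arbitrarily large. Choose $\tau>0$ with $[-\tau,\tau]^n\subseteq(\epsilon/4)\mathcal S$, and put $\mathcal W_\tau=\mathcal W\oplus[-\tau,\tau]^n$. There is a policy whose violations after the first $m$ steps satisfy Theorems 2 and 3, under their remaining hypotheses, with these changes:

- $\epsilon$ is replaced by $\epsilon/2$, and $s_w$ by $s_w+n$;
- $R$ is computed from the first $n$ columns of the generators;
- in (9), $\mathcal W$ is replaced by $\mathcal W_\tau$.

*Proof:* Apply $\Omega$ times each unit input vector. Let $\hat B$ be the input matrix of any plant in $\mathcal M$ that explains these $m$ samples. Since $\mathcal M$, $\mathcal W$ and $\mathcal S$ are bounded, $\hat B-B^*=O(1/\Omega)$. By Lemma 2, some $\theta'\in\mathcal M$ has input matrix exactly $\hat B$ and satisfies $\theta'-\theta^*=O(1/\Omega)$. The constants depend only on the known sets. We can therefore choose $\Omega$ in advance so that
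$$(\theta^*-\theta')\begin{bmatrix}x\\Kx\end{bmatrix}\in[-\tau,\tau]^n\qquad\text{for all }x\in\mathcal S,\ K\in\mathcal K.$$

All later samples are then generated by $\theta'$ with disturbances in $\mathcal W_\tau$. This pair satisfies Assumption 3 with $\lambda+\epsilon/2$ in place of $\lambda$. Run the controller with $\mathcal W_\tau$ and with the equality $B=\hat B$ added to the prior. The relaxation of this prior lies in $\mathcal M^\kappa$, which gives Theorem 2.

For Theorem 3, the corrections satisfy $E\delta^k=0$ and do not change the input matrix. The construction (18) can thus be centered at the original $\bar\zeta$. Its disturbances lie in $c_w+b\mathcal S\subseteq\mathcal W$, as before. ∎

## V. Examples

### A. The logarithm in Theorem 1 is necessary

Fix $k\ge1$ and take no disturbance. Index the state coordinates by sign strings of length less than $k$. Only the first row $a^\top$ of $A$ is unknown, and the loss is the absolute error in the first coordinate.

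For $\sigma\in\{-1,1\}^k$, write $\sigma_{<r}$ for its prefix of length $r-1$. Define
$$t_0=0,\qquad t_r=\sigma_ra_{\sigma_{<r}},\qquad\mathrm{TV}_\sigma(a)=\sum_{r=1}^k|t_r-t_{r-1}|.$$
The prior requires $\mathrm{TV}_\sigma(a)\le4$ for all $\sigma$. Expanding the absolute values writes it as $\|Qa\|_\infty\le1$, where $Q$ is injective and has $4^k$ rows. With $\zeta=Qa$ constrained to the range of $Q$, it is a centered constrained zonotope, and $N=4^k$.

Use zero inputs, and take as states the unit vectors indexed by $\sigma_{<1},\dots,\sigma_{<k}$. A predictor that knows these states knows $\sigma_1,\dots,\sigma_{k-1}$, and may set $\sigma_k=1$. It predicts $\sigma_rt_{r-1}$ and loses at most $4$ in total. Hence $J\le4$ for every such regressor sequence.

Now define $a^\pi$ for $\pi\in\{-1,1\}^k$ by $a^\pi_{\pi_{<r}}=\pi_r$, with all other entries zero. For any $\sigma$, its sequence $t_1,\dots,t_k$ equals $1$ until the first disagreement with $\pi$, equals $-1$ there, and is zero afterwards. So $a^\pi$ belongs to the prior.

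Draw $\pi$ uniformly and use the states along $\pi$. The $r$th output is the fresh sign $\pi_r$. Any predictor that sees regressors only as they arrive has expected loss at least $k$. On some admissible sequence its expected loss is therefore at least
$$\tfrac18(\log_2N)\,J.$$
Thus the order $\log N$ in (6), and hence in (5), is optimal even with unlimited computation.

### B. An interval prior

Let $\mathcal S=[-1,1]^n$, $\mathcal W=\frac12\mathcal S$ and $B=I$, with the prior $|A_{ij}|\le2/n$. Every plant satisfies Assumption 3 with $K=-A$ and $\lambda=1/2$. By (10), each violation has $1/2<(2/\sqrt n)|\delta^k|$. Lemma 3 then gives
$$M\le224\,n\ln(3n^2),$$
although there are $n^2$ unknown entries.

Compare this with certification from $T$ samples whose states $x_t$ lie in $\mathcal S$. Suppose that $A^*=0$ and the recorded disturbances are zero. For a uniformly random $a\in\{\pm2/n\}^n$, Lemma 1 gives
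$$\Pr(|a^\top x_t|>1/2)\le2e^{-n/32}.$$
If $T<\frac12e^{n/32}$, some $a$ satisfies $|a^\top x_t|\le1/2$ for all samples. The two matrices with first row $\pm a^\top$ and all other rows zero then agree with both the prior and the data. At $x=\operatorname{sign}(a)$ their successors are at distance $4$, so no input is safe for both.

A certificate for all consistent plants therefore needs exponentially many samples in this example. Our controller issues no such certificate, but has only $O(n\log n)$ violations over any horizon.

## VI. Conclusion

A reweighted projection keeps the squared movement of each zonotope coefficient logarithmic, and this converts the learner's errors into lower bounds for all other learners. For prediction, the resulting logarithmic loss of optimality is unavoidable. For safe control with arbitrary restarts, under Assumptions 1–4, the same rule is within a factor of three of the optimum for relaxed bounds. Under the hypotheses of Theorem 3 and for fixed margins, it is within a polylogarithmic factor of the optimum for the original problem, up to a facet term. It remains open whether that term can be removed, and whether comparable results hold when restart states are prescribed or when an unknown input matrix must be learned with bounded inputs.
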